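# The Exact Loss of Sparse Landmark Compression in Constrained Spectral Clustering on Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

Landmark methods accelerate constrained spectral clustering (CSC) by writing the embedding of each point as a weighted average of $r$ out of $p$ landmark values. We determine how much this must inflate the generalized eigenvalues when the weights are chosen before the labels. The data are $n\to\infty$ samples from a continuous positive density on a cube of fixed dimension $d\ge3$. The graph joins points within a distance $h\to0$, where $nh^d/\log n\to\infty$, and labels are given on fixed regions. Let $r$ be fixed and let $p=h^{-\gamma+o(1)}\to\infty$, where $r\gamma$ is not a positive integer. Then the best possible worst-case inflation is exactly
$$\frac{d-1}{m-1},\qquad m=\min\{d,\lfloor r-1+r\gamma\rfloor\},$$
and it is infinite if $m\le1$. The loss is thus a staircase function of $\gamma$. If $3\le r\le d$ and each point must use its $r$ nearest among $o(h^{-d})$ random landmarks, no choice of weights brings the loss below $(d-1)/(r-2)$.

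## 1. Introduction

Constrained spectral clustering combines a similarity graph with must-link (ML) and cannot-link (CL) information. In the model of Cucuringu et al. [2], this leads to one generalized eigenvalue problem of size $n$. Landmark representations [3, 4] are a standard way to shrink such problems. Liu et al. [1] restrict the eigenvectors to the row space of a $p\times n$ matrix $\mathbf Z$ with $r$ nonzero entries per column, and they take $r=3$ in their experiments. Their guarantee [1, Theorem 4] concerns only the limit $p\to n$. It leaves open what can be achieved when $p\ll n$.

For $d$-dimensional data, piecewise linear interpolation shows that $r=d+1$ is enough. Smaller values have been studied in algebraic multigrid, where $r$ is called the caliber. Livne and Brandt [5] discuss the resulting energy inflation and remark that the required caliber grows with the dimension. Livne [6] computes the inflation of particular schemes of caliber one and two. Loukas [7] gives spectral guarantees for coarsening by contraction. We know of no earlier result that determines the optimum over all sparse $\mathbf Z$.

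Our tools come from the calculus of variations. The rank inequality (9) is the one behind Lin's proof [8] that $x/|x|$ minimizes energy. Gradients of low rank are produced by staircase laminates in [9, 10]; ours is of that kind and resembles priority sampling [11]. Projection onto a skeleton from a random center is due to Federer and Fleming [12] and, for Sobolev maps, to Hardt et al. [13]. Braides et al. [14] study related energies for maps into one-dimensional networks. Our stopping argument is in the tradition of Jones [15].

*Our Contribution.* In the model of Section 2.1, put $q_m=(d-1)/(m-1)$ for $2\le m\le d$, and $q_m=\infty$ for $m\le1$. We prove the following.

(i) Loss $q_m$ can be achieved whenever $p\,h^{(m+1-r)_+/r}\to\infty$. One sequence of matrices serves all label patterns. In particular, when $h=n^{-1/d+o(1)}$, three weights per point and fewer than $n^{1/3}$ landmarks give asymptotically exact eigenvalues.

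(ii) For $m<d$, no representation has loss below $q_m$ if $p\le h^{-\gamma}$ with $\gamma<(m+2-r)/r$. Hence both the constants and the exponents in (i) are optimal.

(iii) With the nearest-landmark supports of [1] and $r=3$, the loss is at least $d-1$ for every $p=o(h^{-d})$, however the weights are chosen.

These results concern the value of the relaxed objective. They do not bound the number of misclassified points.

Section 2 fixes the model and collects the tools. Section 3 gives the construction, and Section 4 proves the lower bounds. Section 5 combines them, and Section 6 lists what remains open.

## 2. Preliminaries

Throughout, $|A|$ is the Frobenius norm of a matrix and $|B|$ is the volume of a set.

*2.1. Constrained Spectral Clustering on Random Data.* Fix $d\ge3$, $r\ge1$ and a trust level $\alpha>0$. The data $a_1,a_2,\dots$ are independent samples from a continuous positive density $\mu$ on $\Omega=[0,1]^d$. On the first $n$ points, the data graph has a unit edge $a\sim a'$ whenever $|a-a'|\le h$. We assume that $h=h_n\to0$ and $nh^d/\log n\to\infty$.

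A *pattern* is a tuple $R=(R_1,\dots,R_k)$ with $k\ge2$. Each $R_i$ is a nonempty finite union of closed axis-parallel boxes in $\Omega$ of positive volume, and all the boxes are pairwise disjoint. The points in $R_i$ receive label $i$. As in [1, (33)], two labeled points are joined by a unit ML edge if their labels agree, and by a unit CL edge otherwise. With the Laplacians of the three graphs, the relaxed objective of [2] is
$$\frac{x^T(\mathbf L_D+\alpha\mathbf L_{\rm ML})x}{x^T\mathbf L_{\rm CL}x}.\tag{1}$$

*2.2. Landmark Representations.*

**Definition 1.** A *$(p,r)$-representation* is a real $p\times n$ matrix $\mathbf Z$ in which each column sums to one and has at most $r$ nonzero entries. For $1\le l<k$, consider the $l$-dimensional subspaces of its row space on which $\mathbf L_{\rm CL}$ is positive definite. Let $\lambda_l(\mathbf Z,R)$ be the infimum, over these subspaces, of the maximum of (1). Define $\lambda_l(R)$ in the same way from all of $\mathbb R^n$. The *loss* of a sequence $(\mathbf Z_n)$ is
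$$\sup_{R,\ l<k}\ \limsup_{n\to\infty}\ \frac{\lambda_l(\mathbf Z_n,R)}{\lambda_l(R)}\ \ge 1 .$$

The matrices may depend on the data in any way, but not on the pattern. The matrix in [1, (4)] is a $(p,r)$-representation, and the row scaling used there preserves its row space. The algorithm of [1] also replaces the data graph by a landmark graph, whereas we keep the original graph as the benchmark. The vectors computed by that algorithm still lie in the row space, so our lower bounds apply to their value in (1).

*2.3. Continuum Limit.* This subsection adapts standard arguments [16, 17]. Divide $\Omega$ into cubic cells of side $\kappa=o(h)$, where $n\kappa^d/\log n\to\infty$. By the Chernoff bound and the Borel–Cantelli lemma, almost surely each cell holds $1+o(1)$ times its expected number of points, uniformly over the cells. We work on this event.

Let $\sigma=\int_{|z|<1}z_1^2\,dz$ and $s_n=\sigma h^{d+2}/2$, and put
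$$E_n(v)=\frac1{\sigma n^2h^{d+2}}\sum_a\sum_{a'\sim a}|v(a)-v(a')|^2,\qquad E(u)=\int_\Omega|\nabla u|^2\mu^2 .$$
Then $x^T\mathbf L_Dx=s_nn^2E_n(x)$. Every point has $O(nh^d)$ neighbors. Uniformly over the points $a$ at distance at least $2h$ from $\partial\Omega$,
$$\sum_{a'\sim a}(a'-a)(a'-a)^T=\sigma nh^{d+2}\big(\mu(a)\mathbf I+o(1)\big).\tag{2}$$
Consequently $E_n(f)\to E(f)$ for smooth $f$.

For a function $v$ on the data, let $V(x)$ be its average over the cell of $x$. Put $h'=h-2\sqrt d\,\kappa$. Let $Sv$ be the convolution of $V$ with the probability density $(1-|z|^2)_+/(2\sigma)$, rescaled to radius $h'$. For $x$ farther than $h$ from $\partial\Omega$, $Sv(x)$ is an average of values $v(a)$ with $|a-x|\le h$.

**Lemma 2.** *If $E_n(v_n)$ is bounded and $Q$ is a closed cube in the interior of $\Omega$, then*
$$\int_Q|\nabla Sv_n|^2\mu^2\le E_n(v_n)+o(1),$$
$$\int_Q|Sv_n-V_n|^2+\int_Q\operatorname{dist}(Sv_n,\operatorname{range}v_n)^2=O(h^2).$$

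*Proof.* Let $e(x,y)$ be the average of $|v_n(a)-v_n(a')|^2$ over $a$ in the cell of $x$ and $a'$ in the cell of $y$. If $|x-y|\le h'$, these points are adjacent or equal. Hence
$$\iint_{|x-y|\le h'}e(x,y)\mu(x)^2\,dx\,dy\le(1+o(1))\sigma h^{d+2}E_n(v_n).\tag{3}$$
By Jensen's inequality, $e(x,y)$ dominates both $|V_n(x)-V_n(y)|^2$ and $\operatorname{dist}(V_n(x),\operatorname{range}v_n)^2$. This gives the second estimate. For the first, note that
$$\nabla Sv_n(x)=\frac1{\sigma h'^{\,d+2}}\int_{|z|<h'}\big(V_n(x+z)-V_n(x)\big)z^T\,dz.$$
The functions $z_j/(\sigma h'^{\,d+2})^{1/2}$ are orthonormal on this ball. Apply Bessel's inequality and (3). □

Let $\nu_i=\int_{R_i}\mu$. For $c\in\mathbb R^k$, define
$$\operatorname{Cap}(c)=\min\{E(u):u\in H^1(\Omega),\ u=c_i\text{ on }R_i\},\qquad K(c)=\sum_{i<j}\nu_i\nu_j(c_i-c_j)^2 .$$
Both quadratic forms are positive definite modulo constants. Let $0<\lambda_1^\infty\le\dots\le\lambda_{k-1}^\infty$ be the eigenvalues of Cap relative to $K$.

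**Lemma 3.** *Fix a pattern $R$.*

*(1) Let $T_n$ be linear maps from $C_c^\infty(\mathbb R^d)$ to the row space of $\mathbf Z_n$ with $\limsup E_n(T_nf)\le qE(f)$ for every $f$. Suppose that $T_nf=f$ on the labeled points for large $n$ whenever $f$ is constant near each $R_i$. Then $\limsup\lambda_l(\mathbf Z_n,R)/s_n\le q\lambda_l^\infty$.*

*(2) Let $x_n$ have mean zero on label 1, let $x_n^T\mathbf L_{\rm CL}x_n=n^2$, and let its quotient (1) be $O(s_n)$. Along a subsequence, the label means converge to a vector $c$ with $K(c)=1$, and $Sx_n\rightharpoonup u$ in $H^1$ on every interior cube. Moreover, $u\in H^1(\Omega)$, $u=c_i$ on $R_i$, and $E(u)\le\liminf E_n(x_n)$.*

*(3) $\lambda_l(R)/s_n\to\lambda_l^\infty$.*

*Proof.* (1) Smooth functions equal to $c_i$ near $R_i$ are $H^1$-dense among the competitors for $\operatorname{Cap}(c)$. Indeed, a partition of unity reduces this to a function vanishing on one box, which we dilate slightly about the center of the box and then mollify. Approximate in this way the minimizers for the first $l$ eigenvectors, and apply $T_n$ to their span. On the image, the ML form is zero and the CL form is $(1+o(1))n^2K$. The energy bound is uniform on this finite-dimensional space, and the claim follows.

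(2) Suppose that label $i$ has $n_i$ points, on which $x_n$ has mean $c_i$ and variance $\varsigma_i$. The ML and CL forms equal
$$\sum_in_i^2\varsigma_i\qquad\text{and}\qquad\sum_{i<j}n_in_j\big((c_i-c_j)^2+\varsigma_i+\varsigma_j\big).$$
Thus $\varsigma_i=O(s_n)\to0$, and the means converge along a subsequence to a vector with $K(c)=1$. By Lemma 2, $Sx_n\to c_i$ locally in $L^2$ inside $R_i$. Lemma 2 and the Poincaré inequality then bound $Sx_n$ in $H^1$ on interior cubes. Weak compactness and lower semicontinuity give the rest.

(3) The upper bound is part (1) with $\mathbf Z_n=\mathbf I$. For the lower bound, take nearly optimal subspaces along a subsequence realizing the lower limit. Choose $(\mathbf L_{\rm CL}/n^2)$-orthonormal bases, subtract constants, and apply part (2). The limiting label means are $K$-orthonormal. Each unit combination $c$ of them satisfies $\operatorname{Cap}(c)\le\liminf\lambda_l(R)/s_n$. □

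*2.4. Sobolev Maps.* For a $d\times d$ matrix $A$, put
$$M(A)=(\operatorname{tr}A)^2-\operatorname{tr}(A^2)=\sum_{i\ne j}(A_{ii}A_{jj}-A_{ij}A_{ji}).$$
We use three published facts.

**Lemma 4.** *Let $Q$ be a cube and let $w_n\rightharpoonup u$ in $H^1(Q;\mathbb R^d)$.*

*(1) (See [18, Lemma 1.2].) Along a subsequence, there are $z_n\rightharpoonup u$ in $H^1$ such that $|\nabla z_n|^2$ is uniformly integrable and $|\{z_n\ne w_n\text{ or }\nabla z_n\ne\nabla w_n\}|\to0$.*

*(2) (See [19, Proposition A.1].) For $w\in H^1(Q;\mathbb R^d)$ and $\Lambda>0$, there is a $C\Lambda$-Lipschitz map $g$, with $C=C(Q)$, such that*
$$\Lambda^2|\{g\ne w\}|+\int_Q|\nabla g-\nabla w|^2\le C\int_{|\nabla w|>\Lambda}|\nabla w|^2.$$

*(3) (See [20, Chapter 8].) $M(\nabla w_n)\to M(\nabla u)$ as distributions. Hence the integrals over $Q$ converge if $|\nabla w_n|^2$ is uniformly integrable.*

## 3. Landmark Construction

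In this section, we map the data onto an $m$-dimensional complex and encode each image point with $r$ landmarks.

*3.1. Algorithm Formulation.* The construction has three parts. The first lowers the rank of the gradient on most of the cube and determines the constant.

**Lemma 5.** *Let $2\le m<d$ and $\varepsilon>0$. For some $\Lambda\ge1$, there is a $\Lambda$-Lipschitz map $\Phi:\Omega\to\mathbb R^d$, equal to the identity on $\partial\Omega$, with the following property. On each of finitely many disjoint open boxes $B$, it is affine with rational coefficients and diagonal gradient $A^B$. Calling $B$ good when $\operatorname{rank}A^B=m$, we have*
$$\sum_{B\ \rm good}|B|(A^B_{jj})^2\le q_m+\varepsilon\quad\text{for every }j,\tag{4}$$
$$\sum_{B\ \rm not\ good}|B|\,|A^B|^2+\Lambda^2\Big|\Omega\setminus\bigcup B\Big|\le\varepsilon.\tag{5}$$

*Proof.* Choose a rational $\beta>1$ with $\beta q_m\le q_m+\varepsilon$. Start from $A=\mathbf I$ and run $N$ rounds, each visiting $j=1,\dots,d$. At a visit with $A_{jj}\ne0$ and $\operatorname{rank}A>m$, multiply $A_{jj}$ by $\beta$ with probability $1/\beta$, and set it to zero otherwise. At other visits, do nothing.

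Each step changes one entry and preserves its mean. Thus $\mathbb E[A_{ii}A_{jj}]=1$ for $i\ne j$. There are always at least $m$ nonzero entries, and they are within a factor $\beta$ of each other. Therefore the final matrix satisfies
$$d-1=\mathbb E\Big[A_{jj}\sum_{i\ne j}A_{ii}\Big]\ge\frac{m-1}{\beta}\,\mathbb E[A_{jj}^2].$$
Its rank exceeds $m$ with probability at most $2^d\beta^{-N(m+1)}$. That event contributes at most $d2^d\beta^{-N(m-1)}$ to $\mathbb E|A|^2$. Fix $N$ so that this is at most $\varepsilon/2$.

We realize the process by maps, starting from the identity. To split entry $j$ on a rational box where the gradient is $A$, add the term $\chi(x)\,\vartheta\,w(x_j/\vartheta)\,e_j$. Here $w$ is a 1-periodic sawtooth with $w(0)=0$. It has slope $(\beta-1)A_{jj}$ on $[0,1/\beta]$ and slope $-A_{jj}$ on $[1/\beta,1]$. The Lipschitz cutoff $\chi\in[0,1]$ vanishes on the boundary of the box and equals one on a slightly smaller rational box. The rational period $\vartheta$ divides the $j$th side of the smaller box and satisfies $\vartheta|w||\nabla\chi|\le1$.

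The smaller box splits into slabs carrying the two new gradients in the prescribed proportions, and we continue on these slabs only. In the end, each matrix occupies boxes of total volume at most its probability. The Lipschitz constant is at most $\Lambda=2\beta^N+1$, while the volume lost to the cutoffs can be made arbitrarily small. This gives (4) and (5). □

The second part deals with the rest of the cube. Let $\mathrm{Sk}_\tau$ be the $m$-skeleton of the grid of mesh $\tau$, that is, the set of points with at least $d-m$ coordinates in $\tau\mathbb Z$.

**Lemma 6.** *For $2\le m<d$, there is a random map $\Pi$ from $\mathbb R^d$ to $\mathrm{Sk}_\tau$, almost surely defined at any given point. It fixes $\mathrm{Sk}_\tau$, moves points by at most $\sqrt d\,\tau$, and satisfies $\mathbb E|\Pi(y)-\Pi(y')|^2\le C_d|y-y'|^2$.*

*Proof.* Take $\tau=1$ and draw $\xi$ uniformly from $[1/4,3/4]^d$. For $y=z+w$ with $z\in\mathbb Z^d$ and $w\in[0,1]^d$, put
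$$g_j=\max\Big\{\frac{w_j-\xi_j}{1-\xi_j},\frac{\xi_j-w_j}{\xi_j}\Big\},$$
and let $g$ be the $(m+1)$st smallest of these numbers. When $g>0$, define $\Pi(y)_j-z_j$ to be $\xi_j+(w_j-\xi_j)/g$, truncated to $[0,1]$.

The definitions agree across faces of the grid. At least $d-m$ coordinates have $g_j\ge g$, and these become integers. On the skeleton $g=1$, so $\Pi$ is the identity there.

The function $g$ is 4-Lipschitz, and an untruncated coordinate has $|w_j-\xi_j|\le g$. Hence the local Lipschitz constant of $\Pi$ is at most $5\sqrt d/g$. Since $m+1\ge3$, a fixed segment almost surely avoids $\{g=0\}$. At each point, $\Pr\{g\le s\}\le2^d(4s)^{m+1}$, so $\mathbb E g^{-2}\le C_d$. Integrate along the segment from $y$ to $y'$ and use the Cauchy–Schwarz inequality. □

The third part lets $r$ landmarks describe a simplex with more than $r$ vertices. Each landmark stores one digit of every missing coordinate.

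**Lemma 7.** *For an integer $H\ge1$, an $m$-simplex of diameter at most one contains a set of $O(H^{(m+1-r)_+})$ points with the following property. Every point of the simplex is within $O(H^{-r})$ of a convex combination of at most $r$ of them. The constants depend only on $m$ and $r$.*

*Proof.* If $r\ge m+1$, take the vertices. Otherwise, use barycentric coordinates and take the normalizations of all vectors
$$e_i+H^{-l}\sum_{j\in J}c_je_j,\qquad |J|=m+1-r,\quad i\notin J,\quad 1\le l\le r,\quad c_j\in\{0,\dots,H\}.\tag{6}$$
Order the coordinates of a given point as $t_1\ge\dots\ge t_{m+1}$. For each $j>r$, start with the remainder $t_j$. In step $l=1,\dots,r$, put $i=r+1-l$ and subtract the largest possible integer multiple $c_{ij}$ of $t_iH^{-l}$. Take $c_{ij}=0$ if $t_i=0$.

By induction, the remainder before step $l$ is at most $t_iH^{1-l}$. So $c_{ij}\le H$, and the last remainder is at most $H^{-r}$. Hence
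$$\sum_{i\le r}t_i\Big(e_i+H^{-(r+1-i)}\sum_{j>r}c_{ij}e_j\Big)$$
is within $O(H^{-r})$ of $t$. Normalizing this sum gives the required combination. □

When $m=d$, we take $\Phi$ and $\Pi$ to be the identity, with $\Lambda=1$ and a single good box.

> **Algorithm 1: Landmark representation through an $m$-skeleton.**
>
> **Input:** the data and the parameters $m,r,\varepsilon,\delta,H$, where $1/\delta$ is a large integer.
>
> **Output:** a nonnegative representation $\mathbf Z$.
>
> (1) Tile $\Omega$ by cubes of side $\delta$ and place a rescaled copy of $\Phi$ on each. Call the resulting map $\Phi_\delta$.
>
> (2) Choose $\tau\le\delta$ so that $\Phi_\delta$ sends all good boxes into $\mathrm{Sk}_\tau$. Choose a realization of $\Pi$ and set $\Psi=\Pi\circ\Phi_\delta$.
>
> (3) Take the standard (Kuhn) triangulation of the grid. Place the landmarks $u_j$ of Lemma 7 in each $m$-simplex of $\mathrm{Sk}_\tau$ that meets $[-1,2]^d$.
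>
> (4) For each data point $a$, approximate $\Psi(a)$ by Lemma 7 in a simplex containing it. Store the coefficients in the column of $a$.

Step (2) is possible because $d-m$ coordinates of $\Phi_\delta$ are rational constants on each good box. For fixed $\varepsilon$ and $\delta$, the algorithm uses $O(H^{(m+1-r)_+})$ landmarks and stores at most $rn$ weights. The landmarks need not be data points, and a point need not use its nearest ones.

*3.2. Asymptotic Property of the Construction.*

**Theorem 8.** *In the model of Section 2.1, let $2\le m\le d$ and $p\,h^{(m+1-r)_+/r}\to\infty$. Almost surely, there is a sequence of nonnegative $(p,r)$-representations with loss at most $q_m$.*

*Proof.* Fix a small $\varepsilon>0$. Choose $\delta$ so that $\Lambda^3\delta\le\varepsilon$ and $\mu^2$ varies by at most $\varepsilon$ on each tile. By the hypothesis on $p$, we can choose $H=H_n$ with $H^{-r}=o(h)$ so that Algorithm 1 eventually uses at most $p$ landmarks. Add zero rows if necessary. Constants denoted by $C$ depend only on $d$ and $\mu$.

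Let $\|f\|_{C^2}\le1$, and let $If$ be the piecewise affine interpolant of $f$ on the triangulation. Then $If-f$ is $C\tau$-Lipschitz. Define
$$T_nf(a)=\sum_j\mathbf Z(j,a)\,If(u_j).$$
The landmarks used by $a$ lie in one simplex, on which $If$ is affine. Therefore
$$T_nf(a)=If(\Psi(a))+o(h).\tag{7}$$
Also, $T_nf(a)$ is an average of values of $f$ at points within $C\Lambda\delta\le C\varepsilon$ of $a$.

Call $a$ *regular* if its ball of radius $2h$ lies in a good box, say with gradient $A$. On that box $\Psi=\Phi_\delta$. For $a'\sim a$, (7) gives
$$T_nf(a')-T_nf(a)=\langle A\nabla f(a),a'-a\rangle+O(\Lambda^2\delta h)+o(h).$$
By (2), and by (4) on each tile, the regular points contribute to $E_n(T_nf)$ at most
$$\sum_{B\ \rm good}\int_B\sum_j(A^B_{jj})^2(\partial_jf)^2\mu^2+C\varepsilon+o(1)\le q_mE(f)+C\varepsilon+o(1).$$

The other points contribute at most $C\varepsilon+o(1)$ to $E_n(\Phi_\delta)$. This follows from (5), because only a vanishing fraction of the data lies within $2h$ of a box boundary. By Lemma 6, some realization of $\Pi$ makes their contribution to $E_n(\Psi)$ at most $C_d$ times as large. We use this realization, which does not depend on $f$. By (7), for all large $n$,
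$$E_n(T_nf)\le q_mE(f)+C\varepsilon\qquad\text{whenever }\|f\|_{C^2}\le1.\tag{8}$$
The errors are uniform in $f$ because the gradients $\nabla f$ are bounded and equicontinuous.

Finally, let $\varepsilon=\varepsilon_n$ tend to zero so slowly that (8) and the bound on the number of landmarks remain valid. The resulting maps $T_n$ satisfy the hypotheses of Lemma 3(1) with $q=q_m$, for every pattern. Lemma 3(3) completes the proof. □

## 4. Lower Bounds for Landmark Representations

In this section, we show that no sparse representation improves on Theorem 8.

*4.1. Formulation.*

**Theorem 9.** *In the model of Section 2.1, let $1\le m<d$ and $q<q_m$. There are patterns $R^1,\dots,R^d$, each with two labels, for which the inequality*
$$\max_j\frac{\lambda_1(\mathbf Z,R^j)}{\lambda_1(R^j)}>q$$
*holds in both of the following senses.*

*(a) Let $p\le h^{-\gamma}$ with $r-1+r\gamma<m+1$. Almost surely, for all large $n$, it holds for every $(p,r)$-representation.*

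*(b) Let $r-1\le m$ and $ph^d\to0$, and select $p$ data points uniformly at random as landmarks. With probability tending to one, it holds for every representation in which each point uses only its $r$ nearest landmarks.*

*4.2. Theoretical Analysis.* Put $F(A)=M(A)-(m-1)|A|^2$. We start from the inequality
$$F(A)\le0\qquad\text{if }\operatorname{rank}A\le m.\tag{9}$$
To prove it, conjugate by an orthogonal matrix so that only the first $m$ rows are nonzero. If $m=1$, then $M(A)=0$. If $m\ge2$, then $M(A)\le(m-1)\sum_iA_{ii}^2+\sum_{i\ne j}A_{ij}^2\le(m-1)|A|^2$.

A general representation may change its support at every data point, so the smoothed embedding can have full rank everywhere. However, its values lie near a small set. The next lemma shows that this forces (9) to hold approximately at some scale around most points.

**Lemma 10.** *Let $0<\rho<m+1$, $\Lambda\ge1$ and $\eta>0$. The following holds for all sufficiently small $t$. If $g:[0,1]^d\to\mathbb R^d$ is $\Lambda$-Lipschitz and $Y$ is a union of at most $t^{-\rho}$ balls of radius $t$, then*
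$$\int F(\nabla g)\le\eta+C_d\Lambda^2\,|\{g\notin Y\}|.$$

*Proof.* By (9), there is $\varepsilon>0$ such that $F(A)\le\eta/3$ whenever $|A|\le\sqrt d\Lambda$ and the $(m+1)$st singular value of $A$ is at most $\varepsilon$. Fix $\rho'<m+1$ and $\zeta\in(0,1)$ with $\rho'(1-\zeta)>\rho$.

Let $b$ be a large integer and consider the $b$-adic cubes. For a cube $Q$ of side $s$, let $A_Q$ be the mean of $\nabla g$ on $Q$. Let $\ell_Q$ be the affine map with gradient $A_Q$ and the same mean on $Q$ as $g$. Call $Q$ *flat* if $\sup_Q|g-\ell_Q|\le s/b$. A flat cube is *thin* if the $(m+1)$st singular value of $A_Q$ is at most $\varepsilon$, and *thick* otherwise.

*Thin cubes.* For large $b$, the mean of $M(\nabla g)$ on a flat cube is within $\eta/3$ of $M(A_Q)$. This follows by rescaling to the unit cube and applying compactness and Lemma 4(3). Jensen's inequality for $|\nabla g|^2$ then gives
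$$\int_QF(\nabla g)\le\tfrac23\eta\,|Q|\qquad\text{for thin }Q.\tag{10}$$

*Thick cubes.* Let $N=\lfloor\log_b(1/t)\rfloor$. The *ancestors* of a point are the cubes of generations $0,\dots,N-1$ that contain it. Fix one ball of $Y$, with center $y$, and call a cube *active* if its image under $g$ meets this ball.

Let $Q$ be thick, of side $s$ and generation less than $N$, so that $t\le s/b$. On its active children, $|\ell_Q-y|\le3\sqrt d\Lambda s/b$. Their union therefore has width at most $6\sqrt d\Lambda s/(b\varepsilon)$ in each of $m+1$ orthogonal directions. Its relative volume is at most $C_d(\Lambda/(b\varepsilon))^{m+1}$. We now fix $b$ so large that this is at most $b^{-\rho'}$ and (10) holds.

Follow a uniform random point through the generations, starting with weight one. Multiply the weight by $b^{\rho'}$ on passing from a thick cube to its child, and set it to zero on entering an inactive cube. This weight is a supermartingale. Applying Markov's inequality and summing over the balls of $Y$, we obtain
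$$\big|\{x:\ g(x)\in Y,\ x\text{ has at least }(1-\zeta)N\text{ thick ancestors}\}\big|\le t^{-\rho}(bt)^{\rho'(1-\zeta)}.\tag{11}$$
The right side tends to zero with $t$.

*Cubes that are not flat.* Let $G_i$ be the function equal to $A_Q$ on each cube $Q$ of generation $i$. There are an integer $l$ and a constant $c>0$, depending only on $d,\Lambda,b$, such that every nonflat cube $Q$ of generation $i$ satisfies
$$\int_Q|G_{i+l}-G_i|^2\ge c|Q|.$$
Otherwise, rescale counterexamples with $l\to\infty$ and $c\to0$ to the unit cube, subtract $\ell_Q$, and take a uniform limit. The limit has mean zero, and its gradient has mean zero on every $b$-adic cube. It therefore vanishes. But its supremum norm is at least $1/b$, a contradiction.

Martingale differences are orthogonal, so $\sum_i\int|G_{i+l}-G_i|^2\le ld\Lambda^2$. Hence the points with at least $\zeta N$ nonflat ancestors have volume at most $ld\Lambda^2/(c\zeta N)$, which also tends to zero.

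Together with (11), this shows that the points without a thin ancestor have volume at most $|\{g\notin Y\}|+o(1)$, uniformly in $g$ and $Y$. Sum (10) over the maximal thin cubes of generation less than $N$, and use $F(\nabla g)\le C_d\Lambda^2$ elsewhere. □

Next we remove the Lipschitz assumption.

**Lemma 11.** *Let $Q$ be a cube and let $w_n\rightharpoonup u$ in $H^1(Q;\mathbb R^d)$. Assume one of the following conditions.*

*(a) $|\{w_n\notin Y_n\}|\to0$, where $Y_n$ is a union of at most $t_n^{-\rho}$ balls of radius $t_n\to0$, and $0<\rho<m+1$.*

*(b) $|\{\operatorname{rank}\nabla w_n>m\}|\to0$.*

*Then*
$$\int_QM(\nabla u)\le(m-1)\liminf\int_Q|\nabla w_n|^2.$$

*Proof.* Rescale $Q$ to the unit cube, pass to a subsequence realizing the lower limit, and take $z_n$ from Lemma 4(1). These maps inherit (a) or (b). By uniform integrability, $\limsup\int|\nabla z_n|^2\le\lim\int|\nabla w_n|^2$. By Lemma 4(3), it suffices to show that $\limsup\int F(\nabla z_n)\le0$.

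In case (b), this follows from (9) and uniform integrability. In case (a), Lemma 4(2) gives $C\Lambda$-Lipschitz maps $g_n$ with
$$\Lambda^2|\{g_n\ne z_n\}|+\int|\nabla g_n-\nabla z_n|^2\le\omega(\Lambda),$$
where $\omega$ does not depend on $n$ and $\omega(\Lambda)\to0$ as $\Lambda\to\infty$. Lemma 10 yields $\limsup\int F(\nabla g_n)\le C\omega(\Lambda)$. Since $F$ is quadratic, replacing $g_n$ by $z_n$ changes the integral by $O(\omega(\Lambda)^{1/2})$. Let $\Lambda\to\infty$. □

*Proof of Theorem 9.* Let $1/\delta$ be a large integer. The pattern $R^j$ consists of the slabs $\{x\in\Omega:|x_j-i\delta|\le\delta^2\}$, with label 1 for even $i$ and label 2 for odd $i$. Interpolating linearly between the slabs gives
$$\operatorname{Cap}_j(0,1)\le(\delta-2\delta^2)^{-2}\int_\Omega\mu^2 .$$

Suppose that, for infinitely many $n$, some admissible $\mathbf Z_n$ has all $d$ ratios at most $q$. Take a near-minimizer $x_n^j$ of (1) in its row space for each pattern. The row space contains the constants, so we may shift and scale these vectors. Put $v_n=(x_n^1,\dots,x_n^d)$. By parts (2) and (3) of Lemma 3, we can arrange along a subsequence that $Sv_n\rightharpoonup u$ on interior cubes, that $u_j=0$ on $R^j_1$ and $u_j=1$ on $R^j_2$, and that
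$$\limsup E_n(v_n)\le dq\,(\delta-2\delta^2)^{-2}\int_\Omega\mu^2.\tag{12}$$
There are vectors $y_i\in\mathbb R^d$ with $v_n(a)=\sum_i\mathbf Z_n(i,a)y_i$. Thus the range of $v_n$ lies in at most $p^r$ affine subspaces of dimension at most $r-1$.

Let $Q$ be a cube of the grid of mesh $\delta$ that does not touch $\partial\Omega$. We check that Lemma 11 applies to $Sv_n$ on $Q$.

*Case (a).* Put $t=h\log(1/h)$. By Lemma 2 and Chebyshev's inequality, outside a set of volume $o(1)$, the value of $Sv_n$ has norm at most $\log(1/h)$ and is within $t/2$ of one of these subspaces. Such values are covered by $O(p^rh^{1-r})$ balls of radius $t$. This number is eventually below $t^{-\rho}$ for any fixed $\rho\in(r-1+r\gamma,m+1)$. So condition (a) holds.

*Case (b).* If $p\le r$, a single subspace contains the range and condition (b) holds. Otherwise, let $D_i(x)$ be the distance from $x$ to its $i$th nearest landmark, and let $\Gamma_n=\{x:D_{r+1}(x)-D_r(x)\le4h\}$. For $x\notin\Gamma_n$, all data points within $2h$ of $x$ have the same $r$ nearest landmarks. Hence $Sv_n$ maps a neighborhood of $x$ into one subspace, and $\operatorname{rank}\nabla Sv_n(x)\le r-1\le m$.

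It remains to bound $|\Gamma_n|$. The landmarks are independent with density $\mu$, so $\Pr\{D_{r+1}(x)\le sp^{-1/d}\}\le Cs^d$ for $s>0$. Given $D_{r+1}(x)=D$, the $r$ nearer landmarks are independent samples from $\mu$ restricted to the ball of radius $D$ about $x$. Since $\Omega$ is convex, the chance that one of them lies in the outer shell of width $4h$ is at most $Crh/D$. Hence
$$\mathbb E|\Gamma_n|\le Cs^d+Crhp^{1/d}/s$$
for every $s$, and so $\mathbb E|\Gamma_n|\to0$. If assertion (b) were false, we could choose a subsequence on which its failure probability is bounded below and $|\Gamma_n|\to0$ almost surely. With positive probability it would fail infinitely often on that subsequence. We run the present argument on such an outcome, where condition (b) holds.

*The contradiction.* Replace the $j$th component by one minus itself where necessary, so that $u_j=0$ near the lower $j$th face of $Q$ and $u_j=1$ near the upper one. This preserves the energy and both conditions. On each two-dimensional slice of $Q$ in directions $i\ne j$, Stokes' theorem gives
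$$\iint(\partial_iu_i\,\partial_ju_j-\partial_ju_i\,\partial_iu_j)=\oint u_i\,du_j=1$$
when $u$ is smooth. Mollification preserves the values near the faces, so in general
$$\int_QM(\nabla u)=d(d-1)\delta^{d-2}.$$
If $m=1$, this contradicts Lemma 11. If $m\ge2$, Lemma 11 gives $\liminf\int_Q|\nabla Sv_n|^2\ge dq_m\delta^{d-2}$. Summing over the interior cubes and using Lemma 2 and (12), we obtain
$$q_m\sum_Q|Q|\min_Q\mu^2\le q\,(1-2\delta)^{-2}\int_\Omega\mu^2 .$$
The sum tends to $\int_\Omega\mu^2$ as $\delta\to0$. Since $q<q_m$, the inequality is false for a small $\delta$ that depends only on $q,m,d$ and $\mu$. □

## 5. The Exact Loss

**Theorem 12.** *In the model of Section 2.1, let $p\to\infty$ and $\log p/\log(1/h)\to\gamma\in[0,\infty)$. Put $m=\min\{d,\lfloor r-1+r\gamma\rfloor\}$. Almost surely, every sequence of $(p,r)$-representations has loss at least $q_m$. If $r\gamma$ is not a positive integer, or if $ph^\gamma\to\infty$, then almost surely some sequence of nonnegative representations has loss exactly $q_m$.*

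*Proof.* The lower bound is trivial for $m=d$. Otherwise, apply Theorem 9(a) with $\max\{m,1\}$ in place of $m$ and a slightly larger $\gamma$. For each $q<q_m$, one of the $d$ patterns has ratio above $q$ for infinitely many $n$. The upper bound is trivial for $m\le1$. For $m\ge2$, either additional hypothesis gives $p\,h^{(m+1-r)_+/r}\to\infty$, so Theorem 8 applies. □

Suppose that $h=n^{-1/d+o(1)}$, as happens when each point has polylogarithmically many neighbors. For $p=n^\theta$, loss at most $q_m$ is possible above the exponent
$$\theta_m=\frac{(m+1-r)_+}{rd}$$
and impossible below it. For $r=3$, the threshold for asymptotically exact eigenvalues is therefore $p=n^{(d-2)/(3d)+o(1)}$. In contrast, Theorem 9(b) with $m=2$ shows that the three nearest random landmarks lose a factor of at least $d-1$ for every $\theta<1$. Table 1 gives an example.

Table 1: Threshold exponents $\theta_m$ for $d=5$. An entry 0 means that any $p\to\infty$ suffices.

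| Loss | $r=1$ | $r=2$ | $r=3$ | $r=4$ | $r=5$ | $r=6$ |
|---|---|---|---|---|---|---|
| 4 | 2/5 | 1/10 | 0 | 0 | 0 | 0 |
| 2 | 3/5 | 1/5 | 1/15 | 0 | 0 | 0 |
| 4/3 | 4/5 | 3/10 | 2/15 | 1/20 | 0 | 0 |
| 1 | 1 | 2/5 | 1/5 | 1/10 | 1/25 | 0 |

## 6. Conclusion

For random geometric graphs on a cube with labels on fixed regions, we have determined the optimal loss of sparse landmark compression away from the critical exponents. The condition $p\to n$ of [1] can be replaced by a small power of $n$, but not while each point is tied to its three nearest random landmarks. Our construction is asymptotic, and we make no claim about its practical efficiency. It remains open how the loss passes from one step to the next at the critical exponents, whether the bound for nearest landmarks is attained, and whether the same law holds on curved manifolds.
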